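# The Limits of HoroPCA: Sharp Lower Bounds for Non-Expanding Hyperbolic Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the horospherical projections of HoroPCA can be improved by other maps that never increase distances. We measure a map by the distance it loses, averaged over the pairs of a finite dataset with arbitrary weights. For reduction from $\mathbb H^d$ to $\mathbb H^K$ with $2\le K<d$, we prove that the worst-case loss of the best non-expanding map is exactly
$$\psi\Big(\frac{d-1}2\Big)-\psi\Big(\frac{K-1}2\Big),$$
where $\psi$ is the digamma function. Horospherical projections have the same worst-case value. The hard datasets lie on large spheres, where we bound the whole distribution of the loss at all distances outside a set of bounded length. For maps defined on all of $\mathbb H^d$, the value is unchanged if the target may be any $K$-dimensional Hadamard manifold. Finally, for uniform data on a sphere of any radius, horospherical projections with one extra component match every such map in variance and average distortion, up to arbitrarily small error.

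## 1 Introduction

Hyperbolic embeddings represent hierarchies accurately [16, 17], and storing or visualizing them calls for dimensionality reduction. HoroPCA, due to Chami, Gu, Nguyen and Ré [3], selects $K$ ideal points and maps the data to $\mathbb H^K$ while keeping the corresponding Busemann coordinates. Its authors support these *horospherical projections* with three facts:

1. They are **non-expanding**: no distance increases.
2. They are **isometric** on a $K$-dimensional half-space through every point.
3. They **preserve distances** in experiments much better than the closest-point projections of Principal Geodesic Analysis [6].

These facts leave open whether some other non-expanding map does better still. Horospherical projections form a finite-dimensional family, while a general map can be fitted to the data point by point. One could also change the curvature of the target, or use a product of hyperbolic and Euclidean factors [9].

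Here, we show that neither freedom improves the worst-case mean loss. The *loss* of a pair is the amount by which its distance decreases. For $2\le K<d$, we proceed as follows:

1. We compute a **benchmark**. On a bounded set, a suitable random horospherical projection loses at most $\log(1/\beta)+\varepsilon$ on each pair, where $\beta\sim\mathrm{Beta}(\frac{K-1}2,\frac{d-K}2)$ and $\varepsilon>0$ is arbitrary (Section 3.2).
2. We prove a lower bound at **every distance**. For random pairs at a given distance on a sphere, no non-expanding map to $K$ dimensions beats the benchmark for $K+1$ components at that distance (Theorem 4.1).
3. We prove a sharp lower bound at **most distances**. Up to any fixed tolerance, the extra component is needed only on a set of distances whose length is bounded independently of the radius. For the target $\mathbb H^K$, this bound is also independent of $d$ and $K$ (Theorems 4.2 and 4.3).

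We draw three conclusions. First, (i) the minimax mean loss over finite weighted datasets is $\psi(\frac{d-1}2)-\psi(\frac{K-1}2)$, both for horospherical projections and for all non-expanding maps. For the reduction from ten to two dimensions studied in [3], it equals $352/105$. Second, (ii) for uniform data on a sphere, the unweighted objectives of [3] can be improved by at most the value of one component. Finally, (iii) exceptional distances do occur: on diametrically opposite pairs, an explicit map gains almost a full component over the benchmark when $d$ is large.

Our results concern the family of horospherical projections. They give no guarantee for the greedy search that HoroPCA runs within this family, and they do not apply to maps that expand some distances.

## 2 Background

We recall the models we use, the basic facts about non-expanding maps, and the waist inequality. Unless stated otherwise, $2\le K<d$.

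### 2.1 Models of Hyperbolic Space

**Half-space model.** In $\mathbb H^d=\mathbb R^{d-1}\times(0,\infty)$, with origin $o=(0,1)$,
$$\sinh^2\frac{\operatorname{dist}((x,h),(y,h'))}2=\frac{|x-y|^2+(h-h')^2}{4hh'}.\tag{1}$$
Up to additive constants, the Busemann functions are $B_\infty=-\log h$ and $B_p=\log\big((|x-p|^2+h^2)/h\big)$ for $p\in\mathbb R^{d-1}$.

**Hyperboloid model.** The ray from the origin in the unit direction $u\in\mathbb R^d$ is $\gamma_u(s)=(\cosh s,\ u\sinh s)$. Two rays satisfy
$$\sinh\frac{\operatorname{dist}(\gamma_u(s),\gamma_\omega(s))}2=\frac{|u-\omega|}2\,\sinh s.\tag{2}$$
In particular, their distance is nondecreasing in $s$ and at most $|u-\omega|\sinh s$.

**Right triangles.** For hypotenuse $r$, acute angle $\alpha$, opposite leg $a$ and adjacent leg $\rho$,
$$\cosh r=\cosh a\cosh\rho,\qquad \sinh a=\sin\alpha\sinh r,\qquad \tanh\rho=\cos\alpha\tanh r.\tag{3}$$

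### 2.2 Non-Expanding Maps

**Horospherical projections.** Let $p_1,\dots,p_K$ be ideal points that span, together with $o$, a geodesic copy of $\mathbb H^K$. The horospherical projection with these $K$ *components* sends $x$ to the point of that copy with the same values of $B_{p_1},\dots,B_{p_K}$. If there are two such points, it takes the one closer to $o$. This map is non-expanding [3, Appendix A.2].

**Targets.** A *Hadamard manifold* $N$ is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. For $z\in N$, the map $\log_z:N\to T_zN$ is a non-expanding homeomorphism that takes geodesic rays from $z$ to rays from $0$. The distance to a convex subset of $N$ is convex along geodesics.

**Extension.** Every non-expanding map from a subset of $\mathbb H^d$ to $\mathbb H^K$ extends to a non-expanding map $\mathbb H^d\to\mathbb H^K$. This is a case of the generalized Kirszbraun theorem [11].

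### 2.3 The Waist Inequality

For $1\le k\le d-1$, let $\beta_k$ be the sum of the squares of the first $k$ coordinates of a uniform unit vector in $\mathbb R^{d-1}$. Thus $\beta_k\sim\mathrm{Beta}(\frac k2,\frac{d-1-k}2)$ for $k<d-1$, and $\beta_{d-1}=1$. We use the version of Gromov's waist theorem [8] for odd maps.

**Theorem 2.1** ([1, Theorem 4.1]). *Let $F:\mathbb S^{d-2}\to\mathbb R^k$ be continuous and odd, and let $0<b<1$. The set of points at angular distance more than $\arcsin\sqrt b$ from $F^{-1}(0)$ has normalized measure at most $\Pr(\beta_k>b)$.*

The bound is the value for a coordinate projection. The case $k=d-1$ is trivial.

## 3 Measuring the Loss of a Projection

We now define the loss, bound it for horospherical projections, and describe the hard datasets.

### 3.1 Additive Loss

For a non-expanding map $f$, put
$$\ell_f(x,y)=\operatorname{dist}(x,y)-\operatorname{dist}(f(x),f(y))\ge0 .$$
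The triangle inequality gives two properties.

* **(L1)** We have $|\ell_f(x,y)-\ell_f(x',y')|\le2\operatorname{dist}(x,x')+2\operatorname{dist}(y,y')$.
* **(L2)** If $y$ lies on the segment $[x,z]$, then $\ell_f(x,z)\ge\ell_f(x,y)+\ell_f(y,z)$. Hence the loss of a segment is at least the total loss of any subsegments with disjoint interiors.

### 3.2 The Horospherical Benchmark

Define the random variables
$$L_k(D)=D-2\operatorname{arcsinh}\big(\sqrt{\beta_k}\,\sinh(D/2)\big),\qquad L_k=\log(1/\beta_k).$$
We have $L_k(D)\le L_k$, because $\operatorname{arcsinh}(\lambda y)\ge\operatorname{arcsinh}y+\log\lambda$ for $y\ge0$ and $0<\lambda\le1$. The formula for the logarithmic mean of a beta variable gives
$$A(d,K):=\mathbb E\,L_{K-1}=\psi\Big(\frac{d-1}2\Big)-\psi\Big(\frac{K-1}2\Big).$$
We write $U\preceq V$ if $\Pr(U>t)\le\Pr(V>t)$ for all $t$.

The upper bound is the easy half of our result. It uses the half-space construction of Benjamini and Makarychev [2], which is a limit of horospherical projections, as noted in [3].

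**Proposition 3.1.** *Let $2\le K\le d$, let $S\subset\mathbb H^d$ be bounded, and let $\varepsilon>0$. There is a random horospherical projection $\pi$ with $K$ components such that, for all $x,y\in S$,*
$$\ell_\pi(x,y)\preceq L_{K-1}(\operatorname{dist}(x,y))+\varepsilon .$$

*Proof.* Take a uniformly random orthonormal frame $e_1,\dots,e_{K-1}$ in $\mathbb R^{d-1}$, and let $\Pi$ be the orthogonal projection onto its span. For $\tau>0$, use the ideal points $\infty$, $-\tau e_{K-1}$, and $e_j-\tau e_{K-1}$ for $j\le K-2$. Let $E$ be the affine hull of the finite ones. The resulting projection is
$$\pi_\tau(x,h)=\Big(\sum_{j\le K-2}\langle x,e_j\rangle e_j+\big(\operatorname{dist}_{\mathbb R^{d-1}}(x,E)-\tau\big)e_{K-1},\ h\Big).$$
Indeed, this map preserves $h$ and $|x-p|$ for every $p\in E$, and its image lies on the side of $E$ containing the origin.

As $\tau\to\infty$, it converges to $\pi_\infty(x,h)=(\Pi x,h)$, uniformly over $S$ and over frames. For fixed $x\ne y$ in $\mathbb R^{d-1}$, the ratio $|\Pi(x-y)|^2/|x-y|^2$ has the law of $\beta_{K-1}$. By (1), $\pi_\infty$ multiplies $\sinh^2(\operatorname{dist}/2)$ by at least this ratio. Pairs on a vertical line lose nothing. Taking $\tau$ large proves the claim. ∎

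### 3.3 Pairs on a Sphere

Let $\Sigma_R$ be the sphere of radius $R$ about $o$. Given $D=2r\in(0,2R]$, define $s\ge0$ by
$$\cosh R=\cosh s\cosh r.\tag{4}$$
Let $(u,v)$ be a uniformly random orthonormal pair in $\mathbb R^d$, and set
$$m=\gamma_u(s),\qquad x_\lambda(v)=m\cosh\lambda+(0,v)\sinh\lambda,\qquad X=x_r(v),\quad Y=x_r(-v).$$
Then $X,Y\in\Sigma_R$ are at distance $D$ and have midpoint $m$. We denote their law by $\Pr_D$. By rotation invariance, it is the law of two independent uniform points of $\Sigma_R$ conditioned on their distance. If $\Sigma_R$ is viewed as the leaves of a hierarchy, $s$ is the depth of the lowest common ancestor of $X$ and $Y$.

We will apply the waist inequality on a smaller sphere about $m$. The same device is used in Euclidean space in [1, Theorem 4.2].

**Lemma 3.2.** *Fix $u$, $s$, $\lambda>0$ and $b\in(0,1)$. Define $a$ and $\rho<\lambda$ by*
$$\sinh a=\sqrt b\,\sinh\lambda,\qquad\tanh\rho=\sqrt{1-b}\,\tanh\lambda .$$
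*Let $F$ be a continuous odd map from the unit sphere of $u^\perp$ to $\mathbb R^k$. For all $v$ outside a set of probability at most $\Pr(\beta_k>b)$, there is a zero $w$ of $F$ with*
$$\operatorname{dist}(x_\lambda(v),x_\rho(w))=\operatorname{dist}(x_\lambda(-v),x_\rho(-w))\le a .$$

*Proof.* Outside such a set, Theorem 2.1 gives a zero $w$ with $\angle(v,w)\le\arcsin\sqrt b$. By the law of cosines, the two distances are the same increasing function of this angle. By (3), its value at $\arcsin\sqrt b$ is $a$. ∎

## 4 Lower Bounds

We first impose one constraint for each dimension of the target. We then show that one of these constraints can usually be dropped.

**Every distance.**

**Theorem 4.1.** *Let $N$ be a $K$-dimensional Hadamard manifold and let $f:\mathbb H^d\to N$ be non-expanding. For all $R>0$ and $D\in(0,2R]$, we have $\ell_f(X,Y)\succeq L_K(D)$ under $\Pr_D$.*

*Proof.* Fix $u$, $b\in(0,1)$ and $z\in N$. Apply Lemma 3.2 with $\lambda=r$ and
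$$F(w)=\log_zf(x_\rho(w))-\log_zf(x_\rho(-w))\in\mathbb R^K .$$
At a zero $w$, the points $x_\rho(\pm w)$ have the same image. For $v$ outside the exceptional set, $f(X)$ and $f(Y)$ are both within $a$ of one such image. Hence
$$\Pr_D\Big(\operatorname{dist}(f(X),f(Y))>2\operatorname{arcsinh}(\sqrt b\,\sinh r)\Big)\le\Pr(\beta_K>b).$$
As $b$ ranges over $(0,1)$, the threshold ranges over $(0,D)$, which proves the claim. ∎

**Most distances.** The benchmark for $K$ components involves $\beta_{K-1}$, so Theorem 4.1 leaves a gap of one component. For a loss threshold $t\ge0$ and a tolerance $\delta\in(0,1]$, define the *advantage* of $f$ at distance $D$ by
$$\Delta_f(D)=\max\Big\{0,\ \Pr_D\big(\ell_f(X,Y)\le t\big)-\Pr\big(L_{K-1}\le t+\delta\big)\Big\}.$$
Our main theorem bounds the total advantage over all distances.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $2\le K<d$, all $R>0$ and all non-expanding $f:\mathbb H^d\to\mathbb H^K$,*
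$$\int_0^{2R}\Delta_f(D)\,\mathrm dD\le\frac{C\,(t+1)\big(t+\log(2/\delta)\big)}{\delta}.$$

The proof is in Appendix A. The idea is that a ray which loses a bounded amount in total is mapped almost isometrically at most depths. At such depths, the images of two opposite points near $m$ are almost equally far from the image of an ancestor of $m$. Only their directions from that image remain to be matched, and this takes $K-1$ constraints.

**Other target geometries.** One step of that proof uses constant curvature. A covering argument replaces it, at the cost of a constant depending on $d$.

**Theorem 4.3.** *For $\varepsilon>0$ there is a constant $C(d,t,\delta,\varepsilon)$ with the following property. For every $K$-dimensional Hadamard manifold $N$, every non-expanding $f:\mathbb H^d\to N$ and every $R>0$, the set $\{D\in(0,2R]:\Delta_f(D)>\varepsilon\}$ has Lebesgue measure at most $C(d,t,\delta,\varepsilon)$.*

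The proof is in Appendix B.

## 5 Consequences

We now determine the minimax loss, treat the unweighted objectives of [3], and give an example at an exceptional distance.

### 5.1 The Minimax Loss

A *weighted dataset* is a finite set $S\subset\mathbb H^d$ with a probability distribution $\nu$ on $S\times S$.

**Theorem 5.1.** *For $2\le K<d$,*
$$\sup_{S,\nu}\ \inf_f\ \mathbb E_\nu\,\ell_f=\psi\Big(\frac{d-1}2\Big)-\psi\Big(\frac{K-1}2\Big),$$
*where $f$ ranges over any one of the following classes:*

1. *horospherical projections with $K$ components;*
2. *non-expanding maps $S\to\mathbb H^K$;*
3. *non-expanding maps from $\mathbb H^d$ to $K$-dimensional Hadamard manifolds.*

*For the first two classes and $\varepsilon\in(0,1]$, a dataset with $\log|S|=O\big(d\,\varepsilon^{-2}\log^6(d/\varepsilon)\big)$ comes within $\varepsilon$ of the supremum.*

*Proof.* By the extension theorem, the classes are nested when restricted to $S$. Proposition 3.1 gives the upper bound $A(d,K)$ for the smallest one.

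For the lower bound, draw $D$ uniformly from $(0,2R)$ and then draw $(X,Y)$ from $\Pr_D$. First let the target be $\mathbb H^K$. Take $R\ge1$, $T=\log(dR)$ and $\delta=R^{-1/2}$. The standard bound $\Pr(\beta_1\le y^2)\le y\sqrt d$ gives $\Pr(L_{K-1}>t)\le\sqrt d\,e^{-t/2}$. By Theorem 4.2,
$$
\begin{aligned}
\mathbb E\,\ell_f\ \ge\int_0^T\Pr(\ell_f>t)\,\mathrm dt
&\ge\int_0^T\Pr(L_{K-1}>t+\delta)\,\mathrm dt-O\Big(\frac{T^3}{\delta R}\Big)\\
&\ge A(d,K)-\delta-2\sqrt d\,e^{-T/2}-O\Big(\frac{T^3}{\sqrt R}\Big)\\
&=A(d,K)-O\Big(\frac{\log^3(dR)}{\sqrt R}\Big).
\end{aligned}
$$
The error is at most $\varepsilon/2$ for some $R=O(\varepsilon^{-2}\log^6(d/\varepsilon))$.

For general targets, fix $\delta$ and an integer $J$, and use $\mathbb E\,\ell_f\ge\delta\sum_{j=1}^J\Pr(\ell_f>j\delta)$. Theorem 4.3 gives
$$\liminf_{R\to\infty}\ \inf_{N,f}\ \mathbb E\,\ell_f\ \ge\ \delta\sum_{j=1}^J\Pr\big(L_{K-1}>(j+1)\delta\big).$$
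The right side tends to $A(d,K)$ as $J\to\infty$ and then $\delta\to0$. So the error is again at most $\varepsilon/2$ for large $R$.

Finally, let $S$ be an $(\varepsilon/8)$-net of $\Sigma_R$, and obtain $\nu$ by rounding $X$ and $Y$ to $S$. By (L1), every loss changes by at most $\varepsilon/2$. By (2) and the usual volume bound, we can take $|S|\le(1+16\sinh R/\varepsilon)^d$. ∎

**Remark 5.2.** When $K/d$ is below a small absolute constant, hard datasets for the second class must have exponential size. By the Johnson–Lindenstrauss lemma [10], applied as in [2], the horizontal coordinates of $S$ can be mapped to $\mathbb R^n$ with $K\le n=O(K+\log|S|)$ and all distances multiplied by factors in $[\frac12,1]$. By (1), this is non-expanding and loses at most $\log4$. A horospherical projection then gives total mean loss at most $\log4+A(n+1,K)+\varepsilon$. This is less than $A(d,K)-1$ unless $n=\Omega(d)$.

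### 5.2 Variance and Average Distortion

For independent data points $X,Y$, HoroPCA maximizes the variance $\mathbb E\operatorname{dist}(f(X),f(Y))^2$. It is evaluated by the average distortion, which for non-expanding maps equals $\mathbb E[\ell_f(X,Y)/\operatorname{dist}(X,Y)]$.

**Corollary 5.3.** *Let the data be uniform on $\Sigma_R$, and let $\varepsilon>0$. Some horospherical projection with $K+1$ components is, up to $\varepsilon$, at least as good in both variance and average distortion as every non-expanding map from $\mathbb H^d$ to a $K$-dimensional Hadamard manifold.*

*Proof.* Take $\pi_\infty$ from the proof of Proposition 3.1, with $K+1$ components and a random frame. Conditionally on $\operatorname{dist}(X,Y)=D$, Theorem 4.1 gives $\ell_{\pi_\infty}\preceq L_K(D)\preceq\ell_f$. Thus $\pi_\infty$ is at least as good as $f$ in both objectives, on average over the frame. The data are invariant under orthogonal maps of $\mathbb R^{d-1}$, so every frame gives the same values. By bounded convergence, $\pi_\tau$ works for large $\tau$. ∎

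Independent points of $\Sigma_R$ are typically at distance $2R-O(1)$. Theorems 4.2 and 4.3 therefore do not remove the extra component from this corollary.

### 5.3 An Example at the Diameter

In the hyperboloid model, let $\Pi:\mathbb R^d\to\mathbb R^K$ keep the first $K$ coordinates, and put
$$g(x_0,\bar x)=\big(\sqrt{1+|\Pi\bar x|^2},\ \Pi\bar x\big).$$
Maps of this form are called fully hyperbolic projections in [13].

**Proposition 5.4.** *The map $g$ is non-expanding. For every $R$, its mean loss under $\Pr_{2R}$ is at most $\psi(\frac d2)-\psi(\frac K2)$. This number is strictly less than $A(d,K)$ and equals $A(d,K+1)+O(1/d)$.*

*Proof.* In the coordinates $\bar x$, the inverse of the metric tensor is $I+\bar x\bar x^\top$. Since $\Pi(I+\bar x\bar x^\top)\Pi^\top=I+(\Pi\bar x)(\Pi\bar x)^\top$, the adjoint of the differential of $g$ preserves norms of covectors. Hence $g$ is non-expanding.

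Under $\Pr_{2R}$, the pair is $(\cosh R,\pm v\sinh R)$ with $v$ uniform on $\mathbb S^{d-1}$. Its image distance is $2\operatorname{arcsinh}(|\Pi v|\sinh R)$. The loss is thus at most $\log(1/|\Pi v|^2)$, which has mean $\psi(\frac d2)-\psi(\frac K2)$. The remaining claims hold because $\psi(y+\frac12)-\psi(y)$ is strictly decreasing and is $O(1/y)$. ∎

So the benchmark for $K$ components is not a lower bound at every distance. For large $R$ and $d$, Theorem 4.1 is nearly tight in mean at $D=2R$.

## 6 Related Work

**Dimensionality reduction in hyperbolic space.** The closest works are [3], which introduces horospherical projections and proves that they are non-expanding, and [2], which reduces dimension through the horizontal coordinates of the half-space model. Deng et al. [4] sharpen the analysis of [2]. Liu et al. [13] keep the radius and project the angle, which can expand distances. Tabaghi et al. [18] fit subspaces using a different objective. These papers construct and analyze particular maps. We know of no earlier sharp bound on the additive loss of arbitrary non-expanding maps between hyperbolic spaces.

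**Lower bounds.** Larsen and Nelson [12] prove that the Johnson–Lindenstrauss dimension is optimal up to constants, even for nonlinear maps. Exact optimality of scaled random orthogonal projections among *linear* maps is discussed by Naor [15]. Euclidean lower bounds transfer to small balls of $\mathbb H^d$, but additive losses there tend to zero.

**Waists and coarse differentiation.** Lui et al. [14] use waist inequalities to bound the retrieval precision of Euclidean dimensionality reduction. Funano [7] studies concentration of Lipschitz maps into Hadamard manifolds. Our topological input is due to Gromov [8] and to Akopyan and Karasev [1]. Finding nearly isometric scales from (L2) is a form of coarse differentiation, as in Eskin, Fisher and Whyte [5]. Our new step is to use those scales to remove one constraint from the waist inequality, which makes the bound exact.

## 7 Conclusion

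We determined the minimax mean additive loss of non-expanding dimensionality reduction from $\mathbb H^d$ over weighted datasets, and showed that horospherical projections realize it. Any improvement must therefore expand some distances, exploit the particular data or weights, or change the objective. For uniform weights on a sphere, the possible gain is at most one component, and its exact size remains open. It is also open whether Theorem 4.3 holds with a constant independent of $d$.

## References

[1] A. Akopyan and R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

[2] I. Benjamini and Y. Makarychev. Dimension reduction for hyperbolic space. *Proc. Amer. Math. Soc.*, 2009. arXiv:0710.1343.

[3] I. Chami, A. Gu, D. Nguyen and C. Ré. HoroPCA: Hyperbolic dimensionality reduction via horospherical projections. *ICML*, 2021. arXiv:2106.03306.

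[4] C. Deng, J. Gao, K. Lu, F. Luo and C. Xin. Locality sensitive hashing in hyperbolic space. arXiv:2603.19724.

[5] A. Eskin, D. Fisher and K. Whyte. Coarse differentiation of quasi-isometries I. *Ann. of Math.*, 2012.

[6] P. T. Fletcher, C. Lu, S. Pizer and S. Joshi. Principal geodesic analysis for the study of nonlinear statistics of shape. *IEEE Trans. Med. Imaging*, 2004.

[7] K. Funano. Observable concentration of mm-spaces into nonpositively curved manifolds. Preprint, 2007.

[8] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.

[9] A. Gu, F. Sala, B. Gunel and C. Ré. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.

[10] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[11] U. Lang and V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.*, 1997.

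[12] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[13] J. Liu, W. Yu, Y. Li, Y. Chen, R. Ying, M. Yang and I. King. RAP: Radial-angular random projection for hyperbolic representations. arXiv:2611.34298.

[14] K. Y. C. Lui, G. W. Ding, R. Huang and R. J. McCann. Dimensionality reduction has quantifiable imperfections: two geometric bounds. *NeurIPS*, 2018.

[15] A. Naor. Metric dimension reduction: a snapshot of the Ribe program. *Proc. ICM*, 2018.

[16] M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

[17] F. Sala, C. De Sa, A. Gu and C. Ré. Representation tradeoffs for hyperbolic embeddings. *ICML*, 2018.

[18] P. Tabaghi, M. Khanzadeh, Y. Wang and S. Mirarab. Principal component analysis in space forms. arXiv:2301.02750.

## A Hyperbolic Targets: Proof of Theorem 4.2

Section A.1 fixes parameters. Section A.2 shows that $K-1$ constraints suffice for "good" directions. Section A.3 shows that, at most depths, pairs with small loss have good directions. Only Lemma A.2 and the statements that use it require the target to be $\mathbb H^K$. Everything else holds for any $K$-dimensional Hadamard manifold $N$.

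We write $\ell=\ell_f$ and $\ell_\omega[s,s']=\ell(\gamma_\omega(s),\gamma_\omega(s'))$.

### A.1 Parameters

Set
$$b=e^{-t-\delta},\qquad r_0=\frac{t+\delta}2+\log\frac8\delta,\qquad M=2r_0+1 .$$
Then $r_0>2$, $e^{-r_0}\le\delta/8$ and $e^{-M}\le\delta/64$. Let $a$ and $\rho$ be as in Lemma 3.2 with $\lambda=r_0$. We have
$$e^a\le2\sinh a+1\le\sqrt b\,e^{r_0}+1=\frac8\delta+1 .$$
Thus $a\le\log(8/\delta)+\delta/8$, and $2r_0-2a\ge t+3\delta/4$.

Call $D=2r$ *admissible* if $r\ge r_0$ and $s\ge M+1$. By (4),
$$\Big|\frac{\mathrm dD}{\mathrm ds}\Big|=\frac{2\tanh s}{\tanh r}\le3\qquad\text{when } r\ge r_0.\tag{5}$$
The inadmissible distances therefore have measure at most $2r_0+3(M+1)\le4M+3$. From now on, $D$ is admissible.

The points $x_{r_0}(\pm v)$ lie on $[X,Y]$ at distance $2r_0$ from each other. By (L2),
$$\operatorname{dist}\big(f(x_{r_0}(v)),f(x_{r_0}(-v))\big)\le2a+\frac\delta2\quad\Longrightarrow\quad\ell(X,Y)>t.\tag{6}$$

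Define the *ancestor* $c=\gamma_u(s-M)$ and its image $z=f(c)$. By (3), $\cosh\operatorname{dist}(c,x_\lambda(w))=\cosh M\cosh\lambda$. This distance is at least $M$ and does not depend on $w$. Call $v$ *good* if $\ell(c,x_{r_0}(v))\le\delta/2$.

### A.2 Removing One Constraint

**Lemma A.1.** *Fix $u$. Suppose that some $v$ is good, or that $\ell(c,m)\le\delta/2$. Then there is a continuous odd map $F$ from the unit sphere of $u^\perp$ to $\mathbb R^{K-1}$ such that, at each zero $w$, the points $f(x_\rho(w))$ and $f(x_\rho(-w))$ lie on a common geodesic ray from $z$.*

*Proof.* Put $\eta=\log_zf(m)$. Either hypothesis gives $|\eta|\ge M-\delta/2-r_0>r_0$. Put $y(w)=\log_zf(x_\rho(w))$. Both $f$ and $\log_z$ are non-expanding, so $|y(w)-\eta|\le\rho<|\eta|$, and hence $\langle y(w),\eta\rangle>0$. Define
$$F(w)=\frac{y(w)}{\langle y(w),\eta\rangle}-\frac{y(-w)}{\langle y(-w),\eta\rangle}\ \in\ \eta^\perp\cong\mathbb R^{K-1}.$$
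This map is continuous and odd. At a zero, $y(w)$ is a positive multiple of $y(-w)$. ∎

**Lemma A.2.** *If $P,Q\in\mathbb H^K$ are both within distance $a$ of a geodesic ray from $z$, then*
$$\operatorname{dist}(P,Q)\le2a+|\operatorname{dist}(z,P)-\operatorname{dist}(z,Q)| .$$

*Proof.* Move the farther point toward $z$ until both points are at the same distance $h$ from $z$. The distance to the ray is convex and vanishes at $z$, so it does not increase. It remains to show that the two points are now within $2a$ of each other.

This is clear if $h\le a$. Otherwise, each point makes an acute angle with the ray at $z$. By (3), that angle is at most $\theta=\arcsin(\sinh a/\sinh h)$. The angle between the two points is then at most $2\theta<\pi$. By (2), $\sinh(\operatorname{dist}/2)\le\sinh h\sin\theta=\sinh a$. ∎

**Corollary A.3.** *If the target is $\mathbb H^K$, then*
$$\Delta_f(D)\le2\Pr_D\big(\ell(X,Y)\le t\text{ and }v\text{ is not good}\big).$$

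*Proof.* Fix $u$ for which a good direction exists, and apply Lemma 3.2 to the map $F$ of Lemma A.1. Suppose that $v$ is outside the exceptional set and that both $v$ and $-v$ are good. The points $f(x_{r_0}(\pm v))$ are then within $a$ of a common ray from $z$, and their distances to $z$ differ by at most $\delta/2$. Lemma A.2 and (6) give $\ell(X,Y)>t$. Averaging over $u$,
$$\Pr_D\big(\ell(X,Y)\le t,\ v\text{ and }-v\text{ good}\big)\le\Pr(\beta_{K-1}>b)\le\Pr(L_{K-1}\le t+\delta).$$
The claim follows from the symmetry $v\mapsto-v$. ∎

### A.3 Counting Bad Depths

Write $X=\gamma_\xi(R)$. For each $D$, the direction $\xi$ is uniform on $\mathbb S^{d-1}$. This lets us compare all distances on one probability space. Put $J_s=[s-M-1,\ \min(R,s+M)]$, and let $\ell_\xi(J_s)$ be the loss of $\gamma_\xi$ over this interval.

**Lemma A.4.** *For admissible $D$:*

1. *$\operatorname{dist}(m,\gamma_\xi(s))\le2$.*
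2. *If $\ell(X,Y)\le t$, then $\ell_\xi[s,R]\le t+2$.*
3. *If $v$ is not good, then $\ell_\xi(J_s)>\delta/5$.*

*Proof.* The triangle $o,m,X$ has a right angle at $m$, legs $s$ and $r$, and hypotenuse along $\gamma_\xi$. For a point $y$ on a leg, let $h_y$ be its distance to the line through $o$ and $X$. The angle at $o$ is acute, so the foot of the perpendicular from $y$ is $\gamma_\xi(s_y)$ with
$$\operatorname{dist}(o,y)-h_y\le s_y\le\operatorname{dist}(o,y).$$
By (4), $\sinh R\ge\sinh s\sinh r$. Put $X'=x_{r_0}(v)$. Applying (3) to the angles at $o$ and at $X$ gives
$$\sinh h_m=\frac{\sinh s\sinh r}{\sinh R}\le1,$$
$$\sinh h_c=\frac{\sinh(s-M)}{\sinh s}\sinh h_m\le e^{-M},\qquad\sinh h_{X'}=\frac{\sinh(r-r_0)}{\sinh r}\sinh h_m\le e^{-r_0}.$$

Thus $h_m\le1$ and $s_m\in[s-1,s]$, which proves the first claim.

If $\ell(X,Y)\le t$, then $\ell(m,X)\le t$ by (L2). By (L1), $\ell_\xi[s_m,R]\le t+2$, and (L2) gives the second claim.

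Finally, $s\le\operatorname{dist}(o,X')\le\min(R,s+r_0)$, so both $s_c$ and $s_{X'}$ lie in $J_s$. If $\ell(c,X')>\delta/2$, then (L1) and (L2) give
$$\ell_\xi(J_s)>\frac\delta2-2e^{-M}-2e^{-r_0}\ge\frac{7\delta}{32}>\frac\delta5.\qquad∎$$

*Proof of Theorem 4.2.* For each direction $\xi$, let
$$E_\xi=\big\{s\in[M+1,R]:\ \ell_\xi[s,R]\le t+2\ \text{ and }\ \ell_\xi(J_s)>\delta/5\big\}.$$
Suppose that $s_1<\dots<s_j$ lie in $E_\xi$ with gaps of at least $3M$. Then $J_{s_2},\dots,J_{s_j}$ lie in $[s_1,R]$ and have disjoint interiors. By (L2), $(j-1)\delta/5\le t+2$. Every point of $E_\xi$ is within $3M$ of a maximal such family, so
$$|E_\xi|\le6M\big(1+5(t+2)/\delta\big).$$

By Corollary A.3 and Lemma A.4, $\Delta_f(D)\le2\Pr_\xi(s\in E_\xi)$ for admissible $D$. Using (5) and Fubini's theorem,
$$\int_0^{2R}\Delta_f(D)\,\mathrm dD\le4M+3+36M\big(1+5(t+2)/\delta\big).$$
Since $M=O(t+\log(2/\delta))$, the theorem follows. ∎

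## B Hadamard Targets: Proof of Theorem 4.3

We keep the notation of Appendix A. Without Lemma A.2, we need to control the loss at the zeros of $F$ themselves. We therefore require small loss on a whole ball about $m$, and then show that this requirement matters at few depths.

**Step 1: Regular midpoints.** Call $m$ *regular* if $\ell(c,x)\le\delta/2$ for every $x$ within distance $r_0$ of $m$. For regular $m$, Lemma A.1 applies. At a zero $w$, the points $f(x_\rho(\pm w))$ lie on one ray from $z$, so their distance is
$$|\ell(c,x_\rho(w))-\ell(c,x_\rho(-w))|\le\delta/2 .$$
Lemma 3.2 and (6) now give $\ell(X,Y)>t$ outside a set of $v$ of probability at most $\Pr(\beta_{K-1}>b)$. By Lemma A.4, for admissible $D$,
$$\Delta_f(D)\le\Pr_D\big(\ell_\xi[s,R]\le t+2\text{ and }m\text{ is irregular}\big).\tag{7}$$

**Step 2: A common starting depth.** By (L2), the events $\{\xi:\ell_\xi[s,R]\le t+2\}$ increase with $s$. Split $[0,R]$ into at most $1+2/\varepsilon$ intervals, on each of which their probability varies by at most $\varepsilon/2$. Fix one such interval $I$, and choose $s_0\in I$ with $s_0\le\inf I+1$.

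Call $s\in I$ *exceptional* if $s\ge s_0+M$, the corresponding $D$ is admissible, and $\Delta_f(D)>\varepsilon$. For such $s$, (7) shows that with probability at least $\varepsilon/2$, the midpoint is irregular and $\ell_\xi[s_0,R]\le t+2$. By Lemma A.4 and (2), the rays $\gamma_u$ and $\gamma_\xi$ stay within distance $2$ up to time $s$. By (L1) and (L2), the set
$$U_s=\big\{u:\ \gamma_u(s)\text{ is irregular and }\ell_u[s_0,s]\le t+10\big\}$$
therefore has normalized measure at least $\varepsilon/2$.

**Step 3: An irregular midpoint forces loss on a cap of rays.** Put $\Lambda=t+10+6M$ and
$$W_s=\big\{\omega:\ \ell_\omega[s-M,s+M]>\delta/4\ \text{ and }\ \ell_\omega[s_0,s+M]\le\Lambda\big\}.$$
Let $u\in U_s$. Choose $x=\gamma_\omega(s')$ within $r_0$ of $m$ with $\ell(c,x)>\delta/2$. Then $|s'-s|\le r_0$ and $\operatorname{dist}(\gamma_\omega(s),m)\le2r_0$. By (2),
$$|u-\omega|\le\kappa_1:=\frac{2\sinh r_0}{\sinh s},\qquad\operatorname{dist}(\gamma_\omega(s-M),c)\le2e^{-M}\sinh r_0\le e^{-r_0-1}\le\frac\delta{16}.$$
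By (L1) and (L2), $\ell_\omega[s-M,s+M]>3\delta/8$.

Now let $|\omega'-\omega|\le\kappa_2:=\delta/(32\sinh(s+M))$. The rays $\gamma_{\omega'}$ and $\gamma_\omega$ stay within $\delta/32$ up to time $s+M$, so $\ell_{\omega'}[s-M,s+M]>\delta/4$. The rays $\gamma_{\omega'}$ and $\gamma_u$ stay within $2r_0+1=M$ up to time $s$. By (L1),
$$\ell_{\omega'}[s_0,s+M]\le\ell_u[s_0,s]+2M+4M\le\Lambda .$$
Thus every $u\in U_s$ is within $\kappa_1$ of the center of a cap of chordal radius $\kappa_2$ contained in $W_s$.

Choose a maximal disjoint family of these caps. The concentric caps of radius $\kappa_1+2\kappa_2$ cover $U_s$. Since $s\ge1$, we have $\kappa_1/\kappa_2\le128\,e^M\sinh r_0/\delta$. The uniform measure on $\mathbb S^{d-1}$ is doubling, so $W_s$ has normalized measure at least $c_0\varepsilon$ for some $c_0=c_0(d,t,\delta)>0$.

**Step 4: Counting.** Fix $\omega$. Suppose that $\omega\in W_{s_i}$ for depths $s_0+M\le s_1<\dots<s_j$ with gaps of at least $2M$. The intervals $[s_i-M,s_i+M]$ have disjoint interiors and lie in $[s_0,s_j+M]$. By (L2), $j\delta/4\le\Lambda$. Hence $\{s\ge s_0+M:\omega\in W_s\}$ has length at most $16M\Lambda/\delta$.

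By Fubini's theorem, the exceptional depths in $I$ have total length at most $16M\Lambda/(c_0\varepsilon\delta)$. The depths in $I$ below $s_0+M$ contribute at most $M+1$ more. Summing over the intervals, applying (5) and adding the inadmissible distances gives
$$\big|\{D:\Delta_f(D)>\varepsilon\}\big|\le4M+3+3\Big(1+\frac2\varepsilon\Big)\Big(M+1+\frac{16M\Lambda}{c_0\varepsilon\delta}\Big).$$
This bound depends only on $d$, $t$, $\delta$ and $\varepsilon$. ∎
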